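# Newton-like methods with increasing order of convergence at zeros of corank at most one, and their optimality in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider a smooth system of $m$ equations at a zero where the Jacobian has corank at most one and the multiplicity $\mu\ge1$ is finite and known. We construct a scheme with two Jacobian evaluations in which, after a first stage of order $p$, every additional function value raises the order by $p$. With $k$ function values and exact arithmetic it attains order $k^2/(4(2\mu-1))-O_\mu(k)$. Apart from the term $O_\mu(k)$, no deterministic method without memory using the same numbers of evaluations guarantees more when $m>4k+\mu+10$. For any fixed number $j$ of Jacobians, we show that the best dimension-independent order grows like $k^j$, and we determine its constant asymptotically as $\mu\to\infty$. The constant depends on the parity of $j$.

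**Keywords** Newton-like methods · Singular zeros · Frozen Jacobian · Maximal order

**Mathematics Subject Classification** 65H10 · 65Y20 · 41A25

## 1 Introduction

A recurring problem in numerical analysis is to obtain a high order of convergence from few derivative evaluations. We study it for a solution $x^*$ of $F(x)=0$, where $F:\Omega\subseteq\mathbb R^m\to\mathbb R^m$, $\Omega$ is open and $m\ge2$. When $F'(x^*)$ is nonsingular, Newton's method

$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n)\tag{1}$$

has order two. Freezing the Jacobian for $k$ steps gives order $k+1$ [15, 17], so two such cycles sharing $k$ values of $F$ give order $\lfloor (k+2)^2/4\rfloor$.

Sharma, Argyros and Kumar [16] take the Newton point $y_n$ and a point $z_n^{(0)}$ of order $p\ge3$, and append $q$ steps

$$z_n^{(i)}=z_n^{(i-1)}-\psi F(z_n^{(i-1)}),\qquad \psi=\Big(-I+\tfrac32F'(y_n)^{-1}F'(x_n)+\tfrac12F'(x_n)^{-1}F'(y_n)\Big)F'(x_n)^{-1}.\tag{2}$$

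Their Theorems 1 and 2 assert order $p+3q$ when $F'(x^*)$ is nonsingular. For systems the order can in fact be only $p+2q$, and at a singular zero the convergence can be linear (Sect. 5).

At singular zeros, Kelley [9] obtained superlinear convergence from one Jacobian and two function values per step. Quadratic convergence can be restored by deflation and related devices [6, 7, 11, 12], and homotopy endgames are studied in [8, 13]. At simple zeros, the Kung–Traub bound [10] and its analogue for systems were recently proved by Colbrook [5] and Castro Marín [3]. Those bounds are exponential in the number of evaluations and do not involve a multiplicity.

In this paper $F'(x^*)$ may have corank one, and $x^*$ may have any known finite multiplicity $\mu$. We consider the scheme

$$\begin{aligned}
y_n&=\varphi^{(p)}(x_n),\\
(X_n,\zeta_n)&=\text{Taylor polynomials of degree }q+1\text{ at }y_n\text{ of the curve }F(X(t))=\zeta(t)F(y_n),\\
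x_{n+1}&=X_n(\hat t\,),\qquad\text{where }\zeta_n^{(\mu-1)}(\hat t\,)=0 .
\end{aligned}\tag{3}$$

The first stage has order $p$ and places $y_n$ so that $\|F(y_n)\|\asymp\|y_n-x^*\|^\mu$. Each Taylor coefficient after the linear one is approximated from one value of $F$. The scheme uses only the Jacobians $F'(x_n)$ and $F'(y_n)$, and has order at least $p(q+3-\mu)$ for $q\ge\mu-1$. Thus the gain of three per step sought in [16] is replaced by an arbitrary gain $p$, and it persists at singular zeros.

To discuss optimality, call a *$(j,k)$-method* any deterministic rule that, given $x$, adaptively requests at most $j$ Jacobians and $k$ values of $F$, and returns a point $\Phi_F(x)$. The rule may depend on $m$ and $\mu$. It uses exact arithmetic, keeps no memory of earlier cycles, and need not be continuous. If an operation is undefined, it returns $x$. It has *order at least $\rho$* at $x^*$ if

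$$\|\Phi_F(x)-x^*\|=O(\|x-x^*\|^\rho)\qquad(x\to x^*).$$

Let $P_\mu(j,k)$ be the supremum of the $\rho$ such that, in every dimension, some $(j,k)$-method has order at least $\rho$ at all zeros of $C^\infty$ maps with corank at most one and multiplicity $\mu$. Our main result is

$$P_\mu(2,k)=\frac{k^2}{4(2\mu-1)}+O_\mu(k).$$

We also show that, for fixed $j$, as first $k\to\infty$ and then $\mu\to\infty$, the ratio $(k/j)^j/P_\mu(j,k)$ is asymptotic to $(2\mu)^{j/2}$ for even $j$ and to $\mu^{(j+1)/2}$ for odd $j$.

Several ingredients come from earlier work. The reduction to one equation is that of Lyapunov and Schmidt. Locating a corank-one zero through the derivative of order $\mu-1$ of a reduced equation is in the spirit of [7, 12]. Series expansions of homotopy paths are used at singular solutions in [13], and a single factorization yields all Taylor coefficients of a path in [4]. Our bound on the order uses the resisting-oracle idea of [14], and passes to a single entire map as in [1, 5].

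Sect. 2 establishes the order of (3), and Sect. 3 treats $j$ Jacobians. Optimality is proved in Sect. 4. Sects. 5 and 6 contain examples and an application.

## 2 Convergence-I

Suppose that $\operatorname{rank}F'(x^*)\ge m-1$. After permuting equations and unknowns, write $x=(u,t)$ and $F=(G,H)$, with $t$ and $H$ scalar and $G_u(x^*)$ invertible. Define $U$ and $h$ near $t^*$ by

$$G(U(t),t)=0,\qquad h(t)=H(U(t),t).$$

The *multiplicity* of $x^*$ is the order of vanishing of $h$ at $t^*$. It equals the dimension of the local algebra of $F$, so it does not depend on the splitting. It is $1$ exactly when $F'(x^*)$ is nonsingular.

**Theorem 1** *Suppose that*

(i) *$F:\Omega\subseteq\mathbb R^m\to\mathbb R^m$ is of class $C^\infty$;*

(ii) *$F(x^*)=0$, $\operatorname{rank}F'(x^*)\ge m-1$, and $x^*$ has known finite multiplicity $\mu$.*

*Then, for integers $p\ge1$ and $q\ge\mu-1$, method (3) can be carried out with two Jacobians and*

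$$k=(2\mu-1)p+q+1+\tfrac12\mu(\mu-1)\tag{4}$$

*values of $F$ per iteration so that, for every $x_0$ close enough to $x^*$, it converges to $x^*$ with order at least $p(q+3-\mu)$.*

Let $x\ne x^*$ be the current iterate and $e=\|x-x^*\|$. Take the splitting given by a submatrix $B$ of $F'(x)$ of size $m-1$ with largest absolute determinant. There are finitely many splittings, and for small $e$ the chosen one has $G_u(x^*)$ invertible. Replace $H$ by $H-H_u(x)B^{-1}G$. This leaves $h$ unchanged and makes $H_u(x)=0$. All estimates below are uniform as $x\to x^*$.

**Lemma 1** *From $F'(x)$ and $\mu p+\frac12\mu(\mu+1)-1$ values of $F$, one can compute a number $\tau$ and a vector polynomial $V$ such that $\tau-t^*=O(e^{p+1})$, and $V(t)-U(t)=O(e^{p+\mu})$ whenever $t-\tau=O(e^p)$.*

*Proof* For a current pair $(V,\tau)$ put $E=V-U$. Let $E_i$ be the norm of the $i$th Taylor coefficient of $E$ at $\tau$, and let $h_i$ be the $i$th coefficient of $h$ there.

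A *sweep of degree $d$* interpolates $F(V(t),t)$ at $\tau,\tau+\eta,\dots,\tau+d\eta$, where $\eta=\|F(x)\|^{p+\mu}$. These $d+1$ values give approximations $(G_i,H_i)$, $i\le d$, to the Taylor coefficients at $\tau$, with error $O(\eta)$. The sweep then sets

$$V\leftarrow V-B^{-1}\sum_{i\le d}G_i(t-\tau)^i.$$

As long as $V$ has bounded coefficients and $(V(\tau),\tau)=x^*+O(e)$, the mean value formula gives

$$G(V(t),t)=M(t)E(t),\qquad H(V(t),t)=h(t)+N(t)E(t).$$

Here $M$ and $N$ have bounded derivatives, $M(\tau)=B+O(e)$ and $N(\tau)=O(e)$. By Leibniz's rule, the new $E_i$ and the difference $H_i-h_i$ are both $O(eE_i+\sum_{l<i}E_l+\eta)$ for $i\le d$. Hence, for $d\le a<p+\mu$,

$$E_i=O(e^{a-i})\ \ (i\le d)\quad\Longrightarrow\quad E_i^{\rm new},\ H_i-h_i=O(e^{a+1-i})\ \ (i\le d).\tag{5}$$

Start with constant $V$ and $(V,\tau)=x$, and perform sweeps of degrees $1,\dots,\mu$. The first needs only $F(x)$, because its linear coefficient is a column of $F'(x)$. By (5), after the sweep of degree $d$ we have $E_i=O(e^{d+1-i})$ for all $i$. Store $\alpha=H_\mu$ from the last sweep, so that $\alpha=h^{(\mu)}(t^*)/\mu!+O(e)$, and update

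$$\tau\leftarrow\tau-H_{\mu-1}/(\mu\alpha).\tag{6}$$

Then perform $p-1$ sweeps of degree $\mu-1$, each followed by (6). We claim that after the $n$th update

$$\tau-t^*=O(e^{n+1}),\qquad E_i=O(e^{n+\mu-i})\ \ (i<\mu),\qquad E_\mu=O(e).$$

By (5) and induction, the bounds on the $E_i$ hold just before that update. At that moment $\tau-t^*=O(e^n)$ and

$$H_{\mu-1}=h_{\mu-1}+O(e^{n+1})=\mu\alpha(\tau-t^*)+O(e^{n+1}).$$

This proves the bound on the new $\tau$. Moving the centre by $\Delta=O(e^n)$ changes $E_\mu$ by $O(e)$. For $i<\mu$ it changes $E_i$ by

$$O\Big(\sum_{i<l<\mu}e^{n+\mu-l}|\Delta|^{l-i}+e|\Delta|^{\mu-i}+|\Delta|^{\mu+1-i}\Big)=O(e^{n+\mu-i}).$$

The claim follows. The last estimate with $n=p$ and $i=0$ gives the assertion about $V-U$. The number of values used is $\frac12\mu(\mu+3)-1+\mu(p-1)$. □

**Lemma 2** *Let $\Psi(z,s)$ be smooth with bounded derivatives on a fixed ball about $(z_0,0)$. Suppose that $\Psi(z_0,0)=0$ and that $A=\Psi_z(z_0,0)$ is invertible. Let $z_i$ be the Taylor coefficients of the implicit function $z(s)$. Put $\hat z_0=z_0$, $\hat z_1=-A^{-1}\Psi_s(z_0,0)$ and*

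$$\hat z_i=-\eta_i^{-i}A^{-1}\Psi\Big(\sum_{l<i}\hat z_l\eta_i^l,\ \eta_i\Big),\qquad \eta_i=\eta^{d!/i!},\qquad 2\le i\le d.$$

*Then $\|\hat z_i-z_i\|\le C\eta_i$ for $0<\eta<1/C$, where $C$ is bounded by a polynomial in $\|A^{-1}\|$ whose degree depends only on $d$.*

*Proof* The first two coefficients are exact. By induction and $\eta_{i-1}=\eta_i^i$,

$$\sum_{l<i}\hat z_l\eta_i^l-z(\eta_i)=-z_i\eta_i^i+O(\eta_i^{i+1}).$$

On the segment joining these two points, $\Psi_z=A+O(\eta_i)$. So the value of $\Psi$ used is $-Az_i\eta_i^i+O(\eta_i^{i+1})$, as required. The derivatives of $z(s)$, the reciprocal of its radius of existence, and hence all these constants are polynomially bounded in $\|A^{-1}\|$. □

**Lemma 3** *Let $\zeta(s)=(s-s^*)^\mu\omega(s)$, where $s^*\to0$. Suppose that $\omega$, $1/\omega$ and a curve $X(s)$ are uniformly bounded, together with each derivative, on a fixed interval about $0$. Let $\hat\zeta$ and $\hat X$ be the Taylor polynomials of $\zeta$ and $X$ at $0$ of degree $d\ge\mu$, with coefficient errors $O(|s^*|^{d+1})$. If $\hat s$ is the real zero of $\hat\zeta^{(\mu-1)}$ nearest to $0$, then $\hat X(\hat s)=X(s^*)+O(|s^*|^{d+2-\mu})$.*

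*Proof* On a fixed interval about $0$, $\hat\zeta^{(\mu)}$ is bounded away from zero. Taylor's formula gives $\hat\zeta^{(\mu-1)}(s^*)=O(|s^*|^{d+2-\mu})$. So $\hat s$ exists and $\hat s-s^*$ obeys the same bound. Finally, $\hat X(s^*)-X(s^*)=O(|s^*|^{d+1})$. □

*Proof of Theorem 1* Apply Lemma 1. The computable number $\bar e=\|x-(V(\tau),\tau)\|$ equals $e+O(e^2)$. Put $\delta=\bar e^{\,p}$ and $t_y=\tau+\delta$, so that $|t_y-t^*|\asymp\delta$.

Starting from $u=V(t_y)$, perform $(\mu-1)(p-1)$ chord steps $u\leftarrow u-B^{-1}G(u,t_y)$. Each multiplies $\|u-U(t_y)\|$ by $O(e)$. The result $u_y$ therefore satisfies $u_y-U(t_y)=O(e^{\mu p+1})$. Define $\varphi^{(p)}(x)=y=(u_y,t_y)$. Then

$$G(y)=O(e\delta^\mu),\qquad |H(y)|\asymp\delta^\mu,\qquad g:=G(y)/H(y)=O(e).$$

Evaluate $F(y)$ and $F'(y)$. Up to a constant factor in $\zeta$, the curve in (3) is given by

$$G(u,t)-\zeta g=0,\qquad H(u,t)-\zeta=0.\tag{7}$$

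The Jacobian of (7) with respect to $(u,\zeta)$ has a uniformly bounded inverse. So (7) defines $u(t)$ and $\zeta(t)$, with bounded derivatives, on a fixed interval about $t^*$. The curve $X(t)=(u(t),t)$ passes through both $y$ and $x^*$.

By the first equation, $u-U$ is $\zeta$ times a smooth vector function that is $O(e)$ together with its derivatives. The second equation then gives $\zeta=h\cdot(1+O(e))$ in the same sense.

Apply Lemma 2 to (7) with $s=t-t_y$, $d=q+1$ and $\eta=\delta^{q+2}$. This costs $q$ values of $F$. Lemma 3, with $s^*=t^*-t_y$, shows that the next iterate has error $O(\delta^{q+3-\mu})=O(e^{p(q+3-\mu)})$. The exponent is at least two, so the iteration converges locally. Adding the costs gives (4). □

## 3 Convergence-II

With more Jacobians, it can pay to stop the chord steps before the residual reaches $\delta^\mu$. We first determine what a Jacobian at such a point provides, keeping the splitting of Sect. 2.

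**Proposition 1** *Suppose that (i) and (ii) hold, and let $1\le n\le\mu$ and $0<\gamma<1$ be real. Let $y\to x^*$ satisfy $|t_y-t^*|\asymp\delta$ and $G(y)=O(\delta^n)$, where $\delta$ is known. Then, for each integer $q\ge1$, the Jacobian $F'(y)$ and $q+O_{\mu,\gamma}(1)$ values of $F$ give $x^*$ with error $O(\delta^{q(n-\gamma)/\mu})$.*

*Proof* Put $g=G(y)/\delta^n$. Define $Z(\zeta,t)$ by $G(Z,t)=\zeta g$, and let $\mathcal H(\zeta,t)=H(Z(\zeta,t),t)$. These functions have bounded derivatives near $(0,t^*)$. Moreover $Z(\delta^n,t_y)=u_y$ and $\mathcal H(0,t)=h(t)$.

Fix an integer $M>\mu^2/\gamma$. Apply Lemma 2 to the equations defining $(Z,\mathcal H)$, along $M+1$ lines through $(\delta^n,t_y)$ with fixed distinct slopes. With $O(M^2)$ values, this gives the Taylor polynomial $T$ of $\mathcal H$ of degree $M$ at that point, with coefficient errors $O(\delta^{M+1})$. Put $Q=(T(\zeta,t)-T(0,t))/\zeta$. Then

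$$\mathcal H-\zeta Q=h(t)+\zeta r,\qquad r(\zeta,t)=\int_0^1(\mathcal H-T)_\zeta(\theta\zeta,t)\,d\theta .$$

Let $R_0=\delta^{\gamma/\mu}$. Within distance $O(R_0)$ of $(0,t^*)$, the derivatives of $r$ of order $l$ are $O(R_0^{M-l})$. Also $R_0^M=o(\delta^\mu)$. Hence the computable number $\beta=H(y)/\delta^n-Q(\delta^n,t_y)$ satisfies $|\beta|\asymp\delta^{\mu-n}$.

Consider the curve

$$G(u,t)=\zeta g,\qquad H(u,t)-\zeta Q(\zeta,t)=\beta\zeta,\tag{8}$$

which passes through $y$ with $\zeta=\delta^n$. Substitute $\zeta=\delta^\gamma\Lambda$ and $t=t_y+Rs$, where $R=\delta^{(\mu-n+\gamma)/\mu}$. After eliminating $u$, system (8) becomes

$$\Lambda\,(1-r/\beta)=h(t_y+Rs)/(\beta\delta^\gamma).$$

Since $\delta^\gamma,R\le R_0$, the function $r/\beta$ tends to zero with all its derivatives in $(\Lambda,s)$ on bounded sets. Also $|\beta|\delta^\gamma\asymp R^\mu$. Therefore the solution $\Lambda(s)$ and the curve $X(s)=(Z(\delta^\gamma\Lambda(s),t_y+Rs),\,t_y+Rs)$ satisfy the hypotheses of Lemma 3, with

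$$s^*=(t^*-t_y)/R,\qquad |s^*|\asymp\delta^{(n-\gamma)/\mu},\qquad X(s^*)=x^*.$$

The derivative of (8) at $y$ is known from $F'(y)$. Its $(u,\zeta)$-block has inverse $O(1/|\beta|)=O(\delta^{-\mu})$. Apply Lemma 2 with $d=q+\mu$ and $\eta$ a sufficiently high fixed power of $\delta$, and then apply Lemma 3. □

**Theorem 2** *Let $n_1,\dots,n_{j+1}\in[1,\mu]$ with $n_1=n_{j+1}=1$. Then*

$$\limsup_{k\to\infty}\frac{(k/j)^j}{P_\mu(j,k)}\le\prod_{i=1}^j\Big(\frac\mu{n_i}+n_{i+1}-1\Big).$$

*Proof* Choose positive integers $p_i$, and put $\delta_1=\bar e$ and $\delta_{i+1}=\delta_i^{p_i}$. Stage $i$ uses one Jacobian to approximate $x^*$ within $O(\delta_i^{p_i+1})$. This takes at most $\mu p_i/(n_i-\gamma)+O_{\mu,\gamma}(1)$ values, by Lemma 1 for $i=1$ and by Proposition 1 for $i>1$.

If $i<j$, add $\delta_{i+1}$ to the $t$-coordinate. Then perform $\lceil(n_{i+1}-1)p_i\rceil$ chord steps in $u$ with the Jacobian of this stage. Each step gains a factor $O(\delta_i)$, so the resulting point satisfies the hypotheses of Proposition 1 with $\delta_{i+1}$ and $n_{i+1}$.

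The total order is at least $\prod p_i$. Allot $\lfloor k/j\rfloor$ values to each stage, let $k\to\infty$, and then let $\gamma\to0$. □

## 4 Optimality

For $n,n'\in[1,\mu]$ define

$$c(n,n')=\max\Big\{n',\ \frac{\mu+n'-1}{n},\ \frac\mu n+n'-2n\Big\}.$$

Then $1\le c\le2\mu$ and $c(n,1)=\mu/n$. Let $\kappa_j(\mu)$ be the minimum of $\prod_{i=1}^jc(n_i,n_{i+1})$ over the sequences allowed in Theorem 2.

**Theorem 3** *For $j,\mu\ge1$ there is a constant $C=C(j,\mu)$ with the following property. Suppose that $m>4k+5j+\mu$. Then for every $(j,k)$-method on $\mathbb R^m$ there is a real entire map $F$, with a zero satisfying (ii), at which the method has no order greater than*

$$\rho=(k/j+C)^j/\kappa_j(\mu).$$

*Proof* By adding unused requests, we may assume that exactly $j$ Jacobians are requested.

**Step 1. Reduction to one run.** Let $\mathcal C$ consist of the polynomial maps $F=(G,H)$ with $\det G_u\equiv1$, together with a polynomial curve $U$, a polynomial $\omega$ and a number $\tau$ such that

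$$G(U(t),t)\equiv0,\qquad H(U(t),t)=(t-\tau)^\mu\omega(t),\qquad|\omega(\tau)|>\tfrac12 .$$

The marked zero is $x^*=(U(\tau),\tau)$. The map $(u,t^\mu)$ belongs to $\mathcal C$.

*Claim.* Let $F\in\mathcal C$ and $\varepsilon>0$, and let $S$ be a finite set of points whose $t$-coordinates differ from $\tau$. Then there are $\tilde F\in\mathcal C$ and a point $x$ such that:

- $\tilde F$ has the same values and Jacobians as $F$ on $S$;
- $\|\tilde F-F\|<\varepsilon$ on the complex ball of radius $1/\varepsilon$, and $\|\tilde x^*-x^*\|<\varepsilon$;
- $0<\|x-\tilde x^*\|<\varepsilon$ and $\|\Phi_{\tilde F}(x)-\tilde x^*\|>\|x-\tilde x^*\|^{\rho+\varepsilon}$;
- no point requested in the run from $x$ has $t$-coordinate $\tilde\tau$.

Apply the claim repeatedly, adding the requested points to $S$ each time. Let $\varepsilon$ decrease so quickly that the maps converge on every complex ball and the earlier strict inequalities hold with the limit of the marked zeros.

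The limit map is entire and reproduces all the runs. It has $\det G_u\equiv1$. Its marked zero has multiplicity exactly $\mu$, because the derivatives of $h$ there depend continuously on those of $F$. Every order greater than $\rho$ fails along the chosen starting points. It remains to prove the claim.

**Step 2. An infinitesimal scale.** To avoid tracking constants, we work in the ordered field $K$ of real sequences modulo a free ultrafilter. The method acts on sequences term by term. Any finitely many equations and inequalities in $K$ hold simultaneously for some term.

The bounded elements form a valuation ring $\mathcal O$ with residue field $\mathbb R$. Write $\nu$ for its valuation, so that $\nu(a)\ge\nu(b)$ means $a\in b\mathcal O$. The value group is an ordered real vector space. Fix an infinitesimal $e>0$ and identify each real $r$ with $\nu(e^r)$. We call two points *near* if their distance is infinitesimal.

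Consider a finitely generated ideal $I\subset\mathcal O[t]$ containing a power of $e$ and $(t-\tau)^\mu$, where $\tau\in\mathcal O$. The module $I/((t-\tau)^\mu)$ is free of rank $\mu$. Elimination with pivoting gives it a basis

$$\alpha_l(t-\tau)^l+\text{higher powers of }(t-\tau),\qquad 0\le l<\mu .$$

Put $a_l=\nu(\alpha_l)$. Multiplication by $t-\tau$ shows that $a_0\ge\dots\ge a_{\mu-1}$. The *index* $L(I)=\sum a_l$ is the valuation of the zeroth Fitting ideal of the $\mathcal O$-module $\mathcal O[t]/I$, so it does not depend on the centre $\tau$.

For $t_0\in\mathcal O$, let $\nu_{t_0}(I)=\min_{f\in I}\nu(f(t_0))$. Thus $a_0=\nu_\tau(I)$. The *radius* $s$ is the least $\nu(\delta)$ such that $(\delta,t-\tau)^\mu\subset I$. It exists because each ideal $\{\alpha\in\mathcal O:\alpha(t-\tau)^l\in I\}$ is principal.

Let $\delta$ attain $s$, and let $b$ be the least valuation of a coefficient of $f(\tau+\delta z)$, over $f\in I$. We show that, for all but finitely many real $\xi$, the centre $\tau'=\tau+\xi\delta$ satisfies

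$$\nu_{t_0}(I)=b\quad\text{whenever }\nu(t_0-\tau')>s,\tag{9}$$

and that

$$b\ge s,\qquad L(I)\ge l(b-s)+\big(\mu-\tfrac12l(l-1)\big)s\qquad(1\le l\le\mu).\tag{10}$$

For (9), choose $f$ attaining $b$, divide $f(\tau+\delta z)$ by a coefficient of valuation $b$, and reduce modulo infinitesimals. It suffices that $\xi$ not be a root of the resulting nonzero real polynomial. At the centre $\tau'$ we then have $a_0=b$ and $a_l\ge b-ls$.

Clearly $a_{\mu-1}\le s$ at $\tau'$. Suppose that this were strict for $\mu$ different values of $\xi$. Then some $\alpha$ with $\nu(\alpha)<s$ would satisfy $\alpha(t-\tau-\xi\delta)^{\mu-1}\in I$ for all of them. Inverting a real Vandermonde matrix gives $\alpha\delta^{\mu-1-l}(t-\tau)^l\in I$ for every $l<\mu$. The radius would then be at most $s-(s-\nu(\alpha))/\mu$, a contradiction.

So, with finitely many exceptions $\xi$, we have $a_l\ge\max(s,b-ls)$ for all $l$, and $b=a_0\ge s$. Summation proves (10). In particular $L(I)\ge\mu s$.

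**Step 3. Two ways to modify $F$.** Run the method from $x=x^*+(0,e)$. We answer its requests while modifying $F$ within the analogue of $\mathcal C$ over $\mathcal O$. For these maps and for $y$ near $x^*$,

$$\|F(y)\|\asymp\|u_y-U(t_y)\|+|t_y-\tau|^\mu.\tag{11}$$

Let $W(t)=\prod_{z\in S}(t-t_z)^2$. We maintain a subspace $\Sigma\subset K^{m-1}$, initially zero. Call $g\in W\mathcal O[u,t]$ *hidden* if:

- it vanishes at the points of all answered requests;
- its gradient vanishes at the points of all answered Jacobian requests;
- it depends on $u$ only through the orthogonal projection onto $\Sigma$.

Hidden polynomials form an $\mathcal O[t]$-module. Write $\bar g(t)=g(U(t),t)$, and let $\equiv$ denote congruence modulo $(t-\tau)^\mu$. We keep a finite list of hidden polynomials, initially $\{eW\}$. Let $I$ be the ideal generated by their restrictions $\bar g$ and by $(t-\tau)^\mu$. Initially $I=(e,(t-\tau)^\mu)$.

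*A shear with a hidden $g$.* Choose a unit vector $v$ orthogonal to $\Sigma$ and to the first $\mu$ Taylor coefficients of $U$ at $\tau$. For a small real $\xi>0$, replace $F$ by $F(u-\xi g(u,t)v,\,t)$, and add $v$ to $\Sigma$.

The curve becomes $U+\xi\bar gv$, while $h$ and $\det G_u$ are unchanged. The restrictions of polynomials depending on $u$ through the old $\Sigma$ are also unchanged, and hence so is $I$. The linear form $\ell=\langle v,u\rangle/\xi$ now satisfies $\bar\ell\equiv\bar g$.

*A shift.* Choose $\tau'=\tau+\xi\delta$ as in Step 2, with $\xi$ small. Since $(\delta,t-\tau)^\mu\subset I$, we can write

$$(t-\tau')^\mu=(1+R)(t-\tau)^\mu+\bar g,$$

where $g$ is an $\mathcal O[t]$-combination of the list, and $R\in\mathcal O[t]$ and $g$ have coefficients $O(\xi)$. Let $\pi$ be the Taylor polynomial of $1/(1+R)$ at $\tau'$ of degree $\mu-1$, and write $1-\pi(1+R)=(t-\tau')^\mu Q$. Add $\omega\pi g$ to $H$. Because

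$$(t-\tau)^\mu+\pi\bar g=(t-\tau')^\mu\big(\pi+(t-\tau)^\mu Q\big),$$

and the last factor is $1+O(\xi)$, the zero moves to $\tau'$ and keeps its multiplicity. The two displayed identities also show that $I$ is unchanged.

Both operations preserve the earlier answers and the data on $S$. By the choice of $\xi$, they change the coefficients of $F$ by less than any prescribed positive real number.

**Step 4. Requests for a value.** For each answered Jacobian point $y$, put $\theta_y=\|F(y)\|$ if $y$ is near $x^*$, and $\theta_y=1$ otherwise. A *stage* is the part of the run before the first Jacobian, between two consecutive ones, or after the last. For each stage we shall have real numbers $0\le\sigma\le\lambda\le\mu\sigma$ and $D>\sigma$ such that, at its beginning,

$$\sum_y\nu(\theta_y)\le\lambda,\qquad\sum_y\nu\big(\min(1,\|y-x^*\|)\big)\le\sigma,\qquad I=(e^D,(t-\tau)^\mu).\tag{12}$$

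Initially $\sigma=\lambda=0$ and $D=1$. The ideal will only decrease, so the operations move $x^*$ by vectors of valuation at least $D$. They do not change $F(y)$. The two inequalities in (12) therefore hold throughout the stage.

We show how to answer a request for $F(z)$ so that the new ideal $I'$ satisfies

$$e^\lambda I\subset I'\subset I,\qquad L(I')\le L(I)+\lambda,\qquad \nu_{t_0}(I')\le\nu_{t_0}(I)+\sigma\ \text{ if }\nu(t_0-\tau)>\sigma.\tag{13}$$

Choose hidden $g_0,\dots,g_{\mu-1}$ whose restrictions form a basis of $I/((t-\tau)^\mu)$, numbered so that $|g_0(z)|$ is largest. By subtracting $\mathcal O$-multiples of $g_0$, arrange that $g_1,\dots,g_{\mu-1}$ vanish at $z$. Add $u_z$, $U(t_z)$ and $U(\tau)$ to $\Sigma$, and put $x'=(U(t_z),t_z)$ and $x''=x^*$. Shear with $g_0$, obtaining $\ell$, and then answer the request.

For a point $a$ different from the answered Jacobian points, define the polynomial

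$$\chi_a=W\prod_y\frac{\langle\,\cdot-y,\ a-y\rangle}{\|a-y\|\,(1+\|y\|)}.$$

Its coefficients lie in $\mathcal O$, and it vanishes at each $y$. The form $\ell$ vanishes at all requested points, including $z$. Hence $\chi_a\ell$ is hidden for $a=x''$, and also for $a=x'$ whenever $\chi_{x'}$ is defined.

We construct a hidden $\tilde g$ whose restriction is congruent to $\theta\bar g_0$, for some $\theta\in\mathcal O$ with $\nu(\theta)\le\lambda$. If $\mu\nu(t_z-\tau)\le\lambda$, take $\theta=e^\lambda$ and

$$\tilde g=e^\lambda\Big(1-\frac{(t-\tau)^\mu}{(t_z-\tau)^\mu}\Big)g_0 .$$

Otherwise $x'$ is near $x^*$, and $\nu(\|F(x')\|)>\lambda$ held before the shear. For $y$ near $x^*$, the inequality $\|F(y)\|\le\|F(x')\|+O(\|x'-y\|)$ gives $\nu(\|x'-y\|)\le\nu(\theta_y)$. The other factors of $\chi_{x'}(x')$ are units. Thus $\theta=\chi_{x'}(x')=\bar\chi_{x'}(t_z)$ has $\nu(\theta)\le\lambda$, and we take

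$$\tilde g=\chi_{x'}\ell-\big(\bar\chi_{x'}(t)-\theta\big)g_0 .$$

In both cases $\tilde g(z)=0$, and the restriction is as required.

The new list is $\tilde g,\ g_1,\dots,g_{\mu-1},\ \chi_{x''}\ell$. The first two assertions of (13) follow from the basis $\bar g_0,\dots,\bar g_{\mu-1}$. Also $\bar\chi_{x''}I\subset I'$, and $\nu(\bar\chi_{x''}(\tau))\le\sigma$ by (12). This gives the third assertion.

**Step 5. Requests for a Jacobian.** Suppose that a stage contains $N$ value requests, with ideals $I_0\supset\dots\supset I_N$. We perform one shift for each $I_i$. Let $s_i$ and $b_i$ be the corresponding quantities of Step 2. A shift preserves the radius, since $(\delta',t-\tau)=(\delta',t-\tau')$ when $\nu(\delta')\le s$. So (13) gives

$$s_0=D,\qquad s_i\le s_{i+1}\le s_i+\lambda .$$

The next Jacobian point $y$ is determined before the last shift. By excluding one more value of $\xi$, we ensure that afterwards $d:=\nu(t_y-\tau)\le s_N$. If $t_y\in\mathcal O$, put $w=\nu_{t_y}(I_N)$; then $w\le\mu d$.

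Carry out Step 4 at $y$ without answering. If $w$ is attained by the restriction of a member $g$ of the old list, shear once more with $g$. This is allowed because the request at $y$ is still unanswered. The direction of the shear is orthogonal to $u_y-U(t_y)$, so afterwards $\nu(\|u_y-U(t_y)\|)\le w$. Otherwise $w=\mu d$. In either case, (11) gives $\nu(\theta_y)\le w$. If $t_y\notin\mathcal O$, then $\theta_y=1$ and no extra shear is needed. Now answer the request.

By (13), some combination $g$ of the new list has $\bar g\equiv e^{D+(N+1)\lambda}$. It vanishes at $y$, so $g^2$ is hidden after the Jacobian request. Replacing the list by a multiple of $g^2$, we can make the ideal $(e^{D'},(t-\tau)^\mu)$ for any real $D'\ge2(D+(N+1)\lambda)$.

Before the first Jacobian, (13) keeps the ideal equal to $(e,(t-\tau)^\mu)$, so $d\le1$ and $\nu(\theta_y)\le1$. After that Jacobian, (12) therefore holds with $\sigma=\lambda=1$ and $D=2$.

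Now consider a later stage with $\sigma\ge1$, $n=\lambda/\sigma$ and $D\le C_1\sigma$. We show that (12) holds at the next stage with

$$\sigma'=\frac{(N+C_2)\sigma}{c(n,n')},\qquad\lambda'=n'\sigma'\tag{14}$$

for some $n'\in[1,\mu]$, where $C_2$ depends only on $C_1$ and $\mu$.

If $d\le D$, the new terms in the sums (12) are at most $\mu D$ and $D$. Then $n'=1$ and a large $C_2$ suffice.

If $d>D$, let $i$ be the last index with $s_i<d$, and put $s=s_i$ and $b=b_i$. Then $i<N$ and $d\le s+\lambda$. All shifts after the one for $I_i$ have valuation at least $d$, so (9) gives $\nu_{t_y}(I_i)=b$. By (13),

$$b\le D+i\sigma,\qquad w\le b+(N-i)\sigma,\qquad L(I_i)\le\mu D+i\lambda .$$

Put $\tilde w=\min\{\mu s,\ b+(N-i)\sigma\}$. Then $s\le\tilde w\le\mu s$ and $w\le\tilde w+\mu\lambda$. Using these estimates, and (10) first with $l=1$ and then with $l=\lceil n\rceil$, we obtain

$$\begin{aligned}
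\tilde w&\le D+N\sigma,\\
\tilde w+(\mu-1)s&\le\mu D+N\lambda,\\
n(\tilde w-s)+\big(\mu-\tfrac12\lceil n\rceil(\lceil n\rceil-1)\big)s&\le\mu D+N\lambda .
\end{aligned}$$

Replace $s$ and $\tilde w$ by the real numbers from which they differ infinitesimally in the value group. This preserves these three inequalities. Put $n'=\tilde w/s\in[1,\mu]$. Since $1+\lceil n\rceil(\lceil n\rceil-1)/(2n)\le2n$, they give

$$s\,c(n,n')\le\mu D+N\sigma .$$

With the choice (14), both $\sigma'-s$ and $\lambda'-\tilde w$ are therefore at least $(C_2\sigma-\mu D)/(2\mu)$. For large $C_2$ it follows that $\sigma'\ge\sigma+d$ and $\lambda'\ge\lambda+w$, as (12) requires.

In both cases take $D'=2(D+(N+1)\lambda)+\sigma'$. Then $D'/\sigma'$ is bounded in terms of $C_1$ and $\mu$, so the induction continues.

**Step 6. The output.** Let $N_i$ values be requested in the stage following the $i$th Jacobian, and let $n_i=\lambda/\sigma$ in that stage. Thus $n_1=1$; put $n_{j+1}=1$. At the end of the last stage, $s\le L(I)/\mu\le D+N_j\lambda/\mu$. By (14), the identity $c(n,1)=\mu/n$ and the arithmetic–geometric mean inequality,

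$$s\le\prod_{i=1}^j\frac{N_i+C}{c(n_i,n_{i+1})}\le\rho$$

for a suitable $C=C(j,\mu)$.

The output is determined before the final shift. Choose that shift so that the difference between $\tau$ and the $t$-coordinate of the output has valuation at most $s$. Also make $\tau$ differ from the $t$-coordinates of $x$ and of all requested points. This excludes finitely many $\xi$. Then

$$\nu(\|\Phi_F(x)-x^*\|)\le\rho,\qquad 1\le\nu(\|x-x^*\|)<\infty .$$

A value request adds at most four dimensions to $\Sigma$, and a Jacobian request adds at most five. So all shear directions exist when $m>4k+5j+\mu$. Passing to a suitable term of the sequences proves the claim, and with it the theorem. □

Combining the bounds gives the main result.

**Theorem 4** (a) *For every $\mu\ge1$,*

$$P_\mu(2,k)=\frac{k^2}{4(2\mu-1)}+O_\mu(k)\qquad(k\to\infty),$$

*and method (3) attains this order up to the term $O_\mu(k)$.*

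(b) *For fixed $j$ and $\mu$, every limit point of $(k/j)^j/P_\mu(j,k)$ as $k\to\infty$ lies in*

$$\begin{aligned}
&\big[(1-C_j/\mu)(2\mu)^{j/2},\ (2\mu-1)^{j/2}\big]&&\text{if }j\text{ is even},\\
&\big[\mu^{(j+1)/2},\ (1+\mu^{-1/j})^j\mu^{(j+1)/2}\big]&&\text{if }j\text{ is odd},
\end{aligned}$$

*where $C_j$ depends only on $j$.*

*Proof* (a) In Theorem 1 take $p=\lfloor k/(4\mu-2)\rfloor$ and determine $q$ from (4). Then $q=k/2+O_\mu(1)$, which gives the lower bound. The upper bound follows from Theorem 3, since

$$c(1,n)\,c(n,1)\ge(\mu+n-1)\mu/n\ge2\mu-1\qquad(1\le n\le\mu).$$

(b) The right endpoints come from Theorem 2. For even $j$, let $n_i$ alternate between $1$ and $\mu$. For odd $j$, take $n_i=\mu^{(i-1)/j}$ for odd $i$ and $n_i=\mu^{1-(i-1)/j}$ for even $i$. The $i$th factor is then at most $1+\mu^{-1/j}$ times $\mu^{1-(i-1)/j}$ or $\mu^{i/j}$, respectively. These powers multiply to $\mu^{(j+1)/2}$.

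For the left endpoints we bound $\kappa_j(\mu)$ from below. Since $c(a,n)\ge n+(\mu/a-2a)_+$ and $c(n,a')\ge\max(a',\mu/n)$,

$$c(a,n)\,c(n,a')\ge\mu\Big[1+\frac{a'}a\Big(1-\frac{2a^2}\mu\Big)_+\Big]\ge\mu.\tag{15}$$

For odd $j$, use $c(1,n_2)\ge\mu$ and pair the remaining factors.

For even $j$, pair all the factors. We may assume that their product is below $(2\mu)^{j/2}$, so that each bracket in (15) is below $2^{j/2}$. Put $A=2^{(j/2+1)j/2}$ and suppose that $\mu\ge4A^2$. Starting from $n_1=1$, induction gives $n_{i+2}\le2^{j/2+1}n_i$ for odd $i$, so all $n_i$ with odd index are at most $A$.

Each bracket is then at least $2\sqrt{a'/a}\,(1-2A^2/\mu)$. The square roots telescope to $1$, and the bound follows. For $\mu<4A^2$ it is trivial once $C_j\ge4A^2$. □

**Remark** (a) The theorems count evaluations in exact arithmetic. The increments in Lemmas 1 and 2 are very small, and no claim is made about rounding errors or running time.

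(b) Theorem 3 concerns the order of one cycle in large dimension. Some condition on $m$ is necessary, since for fixed $m$ further Jacobians can be approximated from function values.

(c) Zeros of corank at least two are not treated. For $j\ge3$ and fixed $\mu\ge2$, Theorem 4(b) bounds the constant but does not determine it.

## 5 Examples

The following calculations justify the statements about scheme (2) made in Sect. 1. In both, $z^{(0)}=y-F'(y)^{-1}F(y)$, which is the fourth order choice used in [16].

**Example 1** Identify $\mathbb R^2$ with $\mathbb C$ and let $F(x)=x+\bar x^2$, so that $F'(0)=I$. Write $F'(x)=I+a$ and $F'(y)=I+b$, where $av=2\bar x\bar v$ and $bv=2\bar y\bar v$. Then $y=\bar x^2+O(|x|^3)$, $z^{(0)}=x^4+O(|x|^5)$ and

$$I-\psi=b-\tfrac12a^2+O(|x|^3).$$

The leading part of this operator sends $xw$ to $-4i|x|^2x\operatorname{Im}w$. Hence

$$z^{(q)}=ix\,(-4|x|^2)^q\operatorname{Im}(x^3)+O(|x|^{2q+5}).$$

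Take a small $x_0$ with argument $\pi/12$. Each iteration changes the argument by $\pm\pi/2+O(|x_n|)$, and the errors have a small sum. So $|\sin(3\arg x_n)|$ stays close to $1/\sqrt2$, and $|x_{n+1}|\asymp|x_n|^{4+2q}$.

The order is therefore $4+2q$ and not $4+3q$. The leading terms of $b$ and $\frac12a^2$ cancel for scalar equations, but not for general systems. A similar distinction is known for Runge–Kutta methods [2].

**Example 2** Let $F(u,t)=(u,t^2)$. Scheme (2) multiplies $t$ by $r_q$, where $r_0=\frac14$ and $r_{i+1}=r_i-\frac98r_i^2>0$. It converges only linearly for every $q$. Here $\mu=2$, and Theorem 1 guarantees order $p(q+1)$ with two Jacobians and $3p+q+2$ values.

## 6 Applications

Consider the discretized elastica at its first buckling load,

$$F(x)=Ax-\lambda_1(\sin x_1,\dots,\sin x_m)^T,$$

where $A=\operatorname{tridiag}(-1,2,-1)$ and $\lambda_1$ is its smallest eigenvalue. The kernel of the symmetric matrix $F'(0)$ is spanned by a positive vector $\phi$. Along any curve $x=t\phi+O(t^2)$,

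$$\phi^TF(x)=\lambda_1\sum_i\phi_i(x_i-\sin x_i)=\tfrac16\lambda_1t^3\sum_i\phi_i^4+O(t^4).$$

Thus $x^*=0$ has corank one and multiplicity three. On every mesh, method (3) has order at least $pq$ with two Jacobians and $5p+q+4$ values, for $q\ge2$.

Table 1 lists the orders guaranteed by Theorem 1 for this problem and for lower multiplicities. The last row spends the same budget on two successive applications of Lemma 1.

**Table 1** Guaranteed orders with two Jacobians and $k$ function values

| Method | $k=24$ | $k=44$ | $k=104$ |
|---|---|---|---|
| (3), $\mu=1$ | 156 | 506 | 2756 |
| (3), $\mu=2$ | 44 | 154 | 884 |
| (3), $\mu=3$ | 20 | 80 | 500 |
| Lemma 1 twice, $\mu=3$ | 9 | 42 | 272 |

## References

1. Brent, R., Winograd, S., Wolfe, P.: Optimal iterative processes for root-finding. Numer. Math. **20**, 327–341 (1973)
2. Butcher, J.C., Podhaisky, H.: Isomeric trees and the order of Runge–Kutta methods. arXiv:2112.01608 (2021)
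3. Castro Marín, R.A.: Proof of the Cordero–Torregrosa conjecture for methods with arbitrary rules and its refinement under paired function and Jacobian evaluations. arXiv:2611.08801 (2026)
4. Cochelin, B.: A path-following technique via an asymptotic-numerical method. Comput. Struct. **53**, 1181–1192 (1994)
5. Colbrook, M.J.: Adversarial Wronskians: a proof of the Kung–Traub conjecture. arXiv:2610.40660 (2026)
6. Dayton, B.H., Li, T.-Y., Zeng, Z.: Multiple zeros of nonlinear systems. Math. Comp. **80**, 2143–2168 (2011)
7. Giusti, M., Lecerf, G., Salvy, B., Yakoubsohn, J.-C.: On location and approximation of clusters of zeros: case of embedding dimension one. Found. Comput. Math. **7** (2007)
8. Karapetyants, M., Kolmogorov, V., Zapata, J.: A superlinear arclength endgame for corank-one singular polynomial systems. arXiv:2607.06329 (2026)
9. Kelley, C.T.: A Shamanskii-like acceleration scheme for nonlinear equations at singular roots. Math. Comp. **47**, 609–623 (1986)
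10. Kung, H.T., Traub, J.F.: Optimal order of one-point and multipoint iteration. J. ACM **21**, 643–651 (1974)
11. Lee, K., Li, N., Zhi, L.: Two-step Newton's method for deflation-one singular zeros of analytic systems. arXiv:2305.10803 (2023)
12. Li, N., Zhi, L.: Computing isolated singular solutions of polynomial systems: case of breadth one. SIAM J. Numer. Anal. **50**, 354–372 (2012)
13. Morgan, A.P., Sommese, A.J., Wampler, C.W.: A power series method for computing singular solutions to nonlinear analytic systems. Numer. Math. **63**, 391–409 (1992)
14. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
15. Shamanskii, V.E.: A modification of Newton's method. Ukrainian Math. J. **19**, 118–122 (1967)
16. Sharma, J.R., Argyros, I.K., Kumar, D.: Newton-like methods with increasing order of convergence and their convergence analysis in Banach space. SeMA **75**, 545–561 (2018)
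17. Traub, J.F.: Iterative Methods for the Solution of Equations. Prentice-Hall, Englewood Cliffs (1964)
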